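\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{Simple Complexity Proofs for Voting Rules with a Variable Number of Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faliszewski, Slinko, and Talmon showed that some generalized
net-approval rule is $\np$-hard to compute. We give a short proof:
for a suitable rule, and with two voters per edge of a graph, the
score of every even-sized committee is twice the size of the cut it
defines. We also simplify their $\np$-hardness proof for the majority
threshold rule. Finally, we prove their fixed-parameter tractability
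theorem without integer programming, for every threshold function
whose rounded-up values can be computed in time polynomial in the
committee size.
\end{abstract}

\section{Introduction}

In some approval elections, such as those that admit players to a hall
of fame, the ballots decide both who wins and how many winners there
are. Rules for such elections were surveyed by Kilgour~\cite{kil}, and
Freeman, Kahng, and Pennock~\cite{fkp} later examined proportionality
in this model. We are concerned with the complexity of finding the
winners, which was studied by Faliszewski, Slinko, and
Talmon~\cite{fst}. Their paper has three theorems: a generalized
net-approval rule can be $\np$-hard (Theorem~5 there), the majority
threshold rule is $\np$-hard (Theorem~8), and linear threshold rules
have $\fpt$ algorithms (Theorem~9). We treat the first, which has the
longest proof, as the main one, and we reprove all three.

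\subsection{Why Use Opposite Voters?}

When the committee size is free, a reduction has to control committees
of all sizes. The proof of Theorem~5 in~\cite{fst} starts from a
restricted exact cover problem and has three voters per element. It
excludes small committees by a counting argument, and then evaluates
the remaining ones in three cases. The proof of Theorem~8 starts from
\textsc{Set Cover} with budget $k$. It uses two special voters to
control the composition of the committee, and $k$ more voters for each
element.

Our elections consist only of pairs of voters with complementary
ballots. Such ballots already occur in both reductions of~\cite{fst},
alongside other voters. If all the voters are paired, then a
net-approval score depends only on the difference between the rule's
reward and penalty functions, and we can choose this difference to be
the parity function. Under the majority threshold, each pair imposes
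one linear equation. In both settings, one short computation describes
committees of every size.

\subsection{Our Contribution}

We give the following proofs. The only outside results they use are
the $\np$-hardness of the classical problems listed in
Section~\ref{sec:prelim}.
\begin{enumerate}
\item We prove the hardness of generalized net-approval voting by a
  parity identity (Theorem~\ref{thm:nav}). The proof has no estimates
  of scores and no separate treatment of small committees.
\item We prove the hardness of the majority threshold rule with one
  pair of voters per element of an \textsc{Exact Cover} instance
  (Theorem~\ref{thm:maj}). We keep the filler candidates
  of~\cite{fst}, but need no budget and no special voters.
\item We find smallest and largest winning committees under threshold
  rules by dynamic programming, provided that the thresholds can be
  computed efficiently (Theorem~\ref{thm:fpt}). This proof is about as
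  long as the original one, but it does not rely on Lenstra's
  algorithm~\cite{len} or on linearity of the threshold. It combines
  candidate types, which~\cite{fst} takes from Chen et al.~\cite{cfnt},
  with an adaptation of the powers-of-two dynamic program of Rohwedder
  and W\c{e}grzycki~\cite[Section~3]{rw}. We claim no novelty for
  these techniques.
\end{enumerate}

A close relative of the problem in the second item asks that every
voter approve \emph{more} than half of the committee. Alon et
al.~\cite{alon} proved it $\np$-complete and gave $\fpt$ algorithms,
and Baharav, Constantinescu, and Wattenhofer~\cite{bcw} gave another
hardness proof. Our reduction is specific to the weak majority used
in~\cite{fst}, since two opposite voters cannot both approve a strict
majority of a committee. Turning inequalities into equations by
complementary rows and padding is a standard device in integer
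programming (see, e.g.,~\cite[Section~2.3]{rw}).

\section{Preliminaries}\label{sec:prelim}

An election $E=(C,V)$ has $m$ candidates and $n$ voters. We identify
each voter with the set $v\subseteq C$ of candidates that he or she
approves; different voters may approve the same set. A committee is a
subset of $C$. For $A\subseteq C$, the \emph{opposite pair for $A$}
consists of two voters, with ballots $A$ and $C\setminus A$.

We use the following $\np$-hard problems.
\begin{description}
\item[\textsc{Max-Cut}~\cite{gjs}.] Given an unweighted simple graph
  and an integer $k$, decide if $\cut(S)\geq k$ for some set $S$ of
  vertices. Here $\cut(S)$ is the number of edges with exactly one
  endpoint in $S$.
\item[\textsc{Exact Cover}~\cite{karp}.] Given a nonempty set $U$ and
  a family $\calF$ of nonempty subsets of $U$, decide if some subfamily
  covers every element exactly once.
\end{description}
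\textsc{Exact Cover} remains $\np$-hard when every set has three
elements and every element lies in three sets~\cite{gon}. We need this
only for Proposition~\ref{prop:orig}.

\section{Generalized Net-Approval Voting}

Net-approval voting rewards a committee for each approval of one of
its members and penalizes it for each disapproval. The following
generalization is due to Faliszewski et al.~\cite{fst}.

\begin{description}
\item[$\boldsymbol{(f,g)}$-NAV.] Fix nondecreasing functions
  $f,g\colon\naturals\to\naturals$ with $f(0)=g(0)=0$. Voter $v$ gives
  committee $S$ exactly $f(|S\cap v|)-g(|S\setminus v|)$ points. The
  score of $S$ is its total number of points, and the committees of
  maximum score win.
\end{description}

Put $h=f-g$. Adding the points of its two voters, we see that the
opposite pair for $A$ gives committee $S$ exactly
\begin{equation}\label{eq:pair}
  h(|S\cap A|)+h(|S\setminus A|)
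\end{equation}
points.

\begin{theorem}\label{thm:nav}
  For $f(x)=\lceil x/2\rceil$ and $g(x)=\lfloor x/2\rfloor$, it is
  $\np$-hard to decide whether a given election has a committee whose
  $(f,g)$-NAV score reaches a given value.
\end{theorem}

\begin{proof}
  Take a \textsc{Max-Cut} instance with $\ell$ edges and target $k$. We
  may assume that $2k>\ell$, because a random set of vertices cuts
  $\ell/2$ edges on average. By adding an isolated vertex if needed, we
  may also assume that the number of vertices is odd, so that every cut
  has a side of even size.

  The candidates are the vertices, and for each edge $e$ we introduce
  the opposite pair for $e$. As $h(x)=x\bmod 2$, by~\eqref{eq:pair}
  this pair gives committee $S$
  \[
    \bigl(|S\cap e|\bmod 2\bigr)+\bigl(|S\setminus e|\bmod 2\bigr)
  \]
  points. The first term is $1$ exactly when $S$ cuts $e$. The two
  terms are equal if $|S|$ is even, and they sum to $1$ if $|S|$ is
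  odd. Hence
  \[
    \mathrm{score}(S)=
    \begin{cases}
      2\,\cut(S) & \text{if $|S|$ is even},\\
      \ell       & \text{if $|S|$ is odd}.
    \end{cases}
  \]
  So some committee has score at least $2k$ if and only if some cut has
  at least $k$ edges.
\end{proof}

\begin{remark}
  The winning score in this election is exactly twice the size of a
  maximum cut. Thus every inapproximability factor for
  \textsc{Max-Cut} also holds for the winning score under this rule.
\end{remark}

Theorem~5 of~\cite{fst} asserts that a hard $(f,g)$-NAV rule exists,
so its proof is now complete. The example used there is a different
rule. For completeness, we note that~\eqref{eq:pair} also shortens the
original argument for that rule, and lets us drop one of its three
voters per element.

\begin{proposition}\label{prop:orig}
  Theorem~\ref{thm:nav} also holds for $f(x)=4\min(x,1)$ and
  $g(x)=\min(x,2)$.
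\end{proposition}

\begin{proof}
  Now $h(0)=0$, $h(1)=3$, and $h(x)=2$ for $x\geq2$. Take a restricted
  \textsc{Exact Cover} instance with $r>18$ elements (use disjoint
  copies if needed). The candidates are the sets. For each element $u$
  we introduce the opposite pair for $A_u$, the collection of the three
  sets containing $u$.

  A committee of at most four sets covers at most $12$ elements, so
  by~\eqref{eq:pair} it scores at most $3r+36<5r$; it is also not an
  exact cover. For a larger committee $S$ we have
  $|S\setminus A_u|\geq2$ for all $u$, so the score is
  $2r+\sum_u h(|S\cap A_u|)$. This reaches $5r$ if and only if $S$ is
  an exact cover.
\end{proof}

\section{Threshold Rules}

We move on to the rules of Fishburn and Peke\v{c}~\cite{fp}, in which
each voter either accepts or rejects a committee as a whole.

\begin{description}
\item[$\boldsymbol{t}$-Threshold.] Fix a function
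  $t\colon\naturals\to\mathbb{R}_{\geq0}$. Committee $S$
  \emph{satisfies} voter $v$ if $|S\cap v|\geq t(|S|)$. The nonempty
  committees that satisfy the most voters win.
\end{description}

The majority threshold is $t_\maj(k)=k/2$. Under it, a committee $S$
satisfies both voters of the opposite pair for $A$ if and only if
$|S\cap A|=|S|/2$.

\begin{theorem}\label{thm:maj}
  Under the $t_\maj$-Threshold rule, it is $\np$-hard to decide whether
  some nonempty committee satisfies every voter.
\end{theorem}

\begin{proof}
  Take an \textsc{Exact Cover} instance, and add to it a new element
  $z$ and the set $\{z\}$. The resulting instance $(U,\calF)$ has the
  same answer, and its exact covers have at least two sets. The
  candidates are the sets in $\calF$ and $|\calF|$ fillers. For each
  $u\in U$ we introduce an opposite pair, whose first voter approves
  all the fillers and the sets containing $u$.

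  Consider a committee with $p$ sets and $q$ fillers, and let $d(u)$ be
  the number of its sets that contain $u$. It satisfies the pair of $u$
  exactly when $d(u)+q=(p+q)/2$. Thus it satisfies everyone if and only
  if
  \begin{equation}\label{eq:regular}
    d(u)=\frac{p-q}{2}\qquad\text{for all }u\in U.
  \end{equation}
  An exact cover with $p$ sets, together with $p-2$ fillers,
  meets~\eqref{eq:regular}. Conversely, under~\eqref{eq:regular} every
  $d(u)$ equals $d(z)$, which is $0$ or $1$. The value $0$ forces $p=0$
  and then $q=0$. So for a nonempty committee the value is $1$, and its
  sets form an exact cover.
\end{proof}

With few candidates or few voters, threshold rules become tractable.

\begin{theorem}\label{thm:fpt}
  Suppose that $\lceil t(k)\rceil$ can be computed in time polynomial
  in $k$. Then a smallest and a largest winning committee under the
  $t$-Threshold rule can be found in time $2^m(m+n)^{O(1)}$, and also
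  in time $2^{O(n^2)}m^{O(1)}$.
\end{theorem}

\begin{proof}
  Exhaustive search gives the first bound. For the second, we treat
  each size $k\in\{1,\ldots,m\}$ separately and compare the results. So
  fix $k$ and let $\tau=\lceil t(k)\rceil$. Call a committee $S$ of
  size $k$ \emph{optimal} if, among such committees, it maximizes the
  number of voters $v$ with $|S\cap v|\geq\tau$.

  Two candidates have the same \emph{type} if the same voters approve
  them; there are at most $2^n$ types. We partition $C$ into
  \emph{bundles}, each of a single type. Start with singletons and, as
  long as three bundles have the same type and size, merge two of them.
  The merged bundle and the third one can still supply zero, one, two,
  or three times the old size. Hence some optimal committee remains a
  union of bundles. Let $B_1,\ldots,B_s$ be the final bundles, with
  sizes $w_1\leq\cdots\leq w_s$. These sizes are powers of two and each
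  occurs at most $2^{n+1}$ times, so
  \begin{equation}\label{eq:mass}
    w_1+\cdots+w_i<2^{n+2}w_i\qquad\text{for all }i.
  \end{equation}

  Define the \emph{$i$-key} of a set $S\subseteq B_1\cup\cdots\cup B_i$
  to consist of $|S|$ and the $n$ integers
  $\lfloor(|S\cap v|-\tau)/w_i\rfloor$, $v\in V$. Let
  $L_0=\{\emptyset\}$. For $i=1,\ldots,s$, form $L_i$ from
  \[
    L_{i-1}\cup\{S\cup B_i : S\in L_{i-1}\}
  \]
  by keeping one set for each $i$-key that occurs. By~\eqref{eq:mass},
  we have $|L_i|\leq(m+1)(2^{n+2}+1)^n$, which gives the running time.

  It remains to show that $L_s$ contains an optimal committee. Let
  $S\subseteq B_1\cup\cdots\cup B_i$ and let $T$ be a union of bundles
  that come after $B_i$. For each voter $v$, the number $|T\cap v|$ is
  a multiple of $w_i$, so
  \[
    |(S\cup T)\cap v|\geq\tau
    \quad\Longleftrightarrow\quad
    \left\lfloor\frac{|S\cap v|-\tau}{w_i}\right\rfloor
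    +\frac{|T\cap v|}{w_i}\geq0.
  \]
  Therefore, if $S\cup T$ is optimal, it stays optimal when we replace
  $S$ by a set with the same $i$-key. By induction on $i$, some optimal
  committee is the union of a member of $L_i$ and bundles that come
  after $B_i$. Taking $i=s$ completes the proof.
\end{proof}

\begin{remark}
  Theorem~9 of~\cite{fst} is stated for $t(k)=\alpha k$ with
  $\alpha\in[0,1]$. Our assumption on $t$ holds for every rational
  $\alpha$, and for irrational $\alpha$ it is necessary. Indeed, if a
  single voter approves $a\geq1$ out of $k$ candidates, then the
  largest winning committee is the whole candidate set if and only if
  $a\geq\alpha k$. So any algorithm that is $\fpt$ in the number of
  voters lets us compute $\lceil\alpha k\rceil$ in time polynomial
  in~$k$.
\end{remark}

\section{Conclusion and Further Research}

Both hardness theorems of~\cite{fst} follow from elections made only
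of opposite pairs, and the $\fpt$ theorem has an elementary proof. By
identity~\eqref{eq:pair}, the proof of Theorem~\ref{thm:nav} applies
unchanged to all admissible $f$ and $g$ whose difference is the parity
function. It would be interesting to know exactly which differences
$f-g$ lead to hardness on such elections, as a step toward classifying
all generalized net-approval rules.

\begin{thebibliography}{99}

\bibitem{alon} N.~Alon, R.~Bredereck, J.~Chen, S.~Kratsch,
R.~Niedermeier, and G.~J. Woeginger. How to put through your agenda in
collective binary decisions. \emph{ACM Transactions on Economics and
Computation}, 4(1), 2015.

\bibitem{bcw} C.~Baharav, A.~Constantinescu, and R.~Wattenhofer.
Condorcet winners and Anscombe's paradox under weighted binary voting.
arXiv:2502.14639, 2025.

\bibitem{cfnt} J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon.
Elections with few voters: Candidate control can be easy. In
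\emph{Proceedings of AAAI}, 2015.

\bibitem{fst} P.~Faliszewski, A.~Slinko, and N.~Talmon. The complexity
of multiwinner voting rules with variable number of winners.
arXiv:1711.06641, 2017. Theorem numbers and comparisons refer to this
version.

\bibitem{fp} P.~C. Fishburn and A.~Peke\v{c}. Approval voting for
committees: Threshold approaches. Manuscript, 2004.

\bibitem{fkp} R.~Freeman, A.~Kahng, and D.~M. Pennock. Proportionality
in approval-based elections with a variable number of winners. In
\emph{Proceedings of IJCAI}, pages 132--138, 2020.

\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some
simplified NP-complete graph problems. \emph{Theoretical Computer
Science}, 1(3):237--267, 1976.

\bibitem{gon} T.~F. Gonzalez. Clustering to minimize the maximum
intercluster distance. \emph{Theoretical Computer Science},
38:293--306, 1985.

\bibitem{karp} R.~M. Karp. Reducibility among combinatorial problems.
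In \emph{Complexity of Computer Computations}, pages 85--103. Plenum
Press, 1972.

\bibitem{kil} D.~M. Kilgour. Approval elections with a variable number
of winners. \emph{Theory and Decision}, 81(2):199--211, 2016.

\bibitem{len} H.~W. Lenstra, Jr. Integer programming with a fixed
number of variables. \emph{Mathematics of Operations Research},
8(4):538--548, 1983.

\bibitem{rw} L.~Rohwedder and K.~W\c{e}grzycki. Fine-grained
equivalence for problems related to integer linear programming. In
\emph{Proceedings of ITCS}, 2025. Section numbers refer to
arXiv:2409.03675.

\end{thebibliography}

\end{document}
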